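# Upper and Lower Error Bounds for Inner Products That Share a Summation Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ipsen and Zhou bound the effect of random relative perturbations of size $u$ on an inner product of real $n$-vectors by a multiple of $u\|x\circ y\|_2$. Their roundoff error bound can be larger by a factor of order $n$. We determine how much of this gap can be closed by reordering the additions, when $m$ inner products must share one order. An order is a binary tree, and it may depend on the data.

For bounded, mean-independent roundoffs and a fixed failure probability, we construct an order in which each inner product has error $O\big(u(\sqrt{\log (4m)}\,\|x\circ y\|_2+|x^Ty|)\big)$, provided $u^2\log(mn)$ is small. The bound does not grow with $n$. The factor $\sqrt{\log m}$ is unavoidable in binary floating point arithmetic with any faithful rounding, as long as $\log m=O(1/u)$. For random orders, we show that the optimal growth factor of the expected sum of squared partial sums is $(1+o(1))\log_2m$. Under rounding to nearest, with $512\le m\le 1/u$, there are data on which every order loses a factor of order at least $\sqrt m/\log m$.

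**AMS subject classifications.** 65G50, 65F30, 60G42

## 1. Introduction

The choice of a summation order has been studied for: random nonnegative summands by Robertazzi & Schwartz [15]; general summands by Higham [7]; minimal worst-case error bounds by Kao & Wang [12]; and minimal mean square error on random inputs by Sao et al. [17]. Probabilistic roundoff error bounds have been derived for: basic matrix computations by Higham & Mary [8, 9]; stochastic rounding by Connolly, Higham & Mary [3]; and arbitrary summation trees by Hallman & Ipsen [6].

Our starting point is a pair of bounds by Ipsen and Zhou [11] for the inner product of $x,y\in\mathbb R^n$. Let $x\circ y$ be the vector of products $x_ky_k$, let $0<\delta<1$ be a failure probability, and set
$$\lambda\equiv\sqrt{2\ln(2/\delta)}.$$
Independent zero-mean relative perturbations of size at most $u$ change $x^Ty$ by at most $\lambda u(2+u)\|x\circ y\|_2$ [11, Section 2.2]. The roundoff error bound for sequential accumulation is about $\lambda\sqrt n\,u\|x\circ y\|_1$ when $nu\ll1$ [11, Section 4.4].

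We ask how close the second bound can be brought to the first with the same $n$ multiplications and $n-1$ additions. Because the result itself must be rounded, the target is $u$ times
$$\nu\equiv\big(\|x\circ y\|_2^2+|x^Ty|^2\big)^{1/2}.$$
Inner products often come in batches that are added in the same order, for instance when a matrix-vector product is formed by adding scaled columns. We therefore pose the question for $m$ inner products with a common order.

**Contributions.**

1. For arbitrary data, there is a common order in which each inner product has error at most $15\lambda\sqrt{\log_2(4m)}\,u\nu$ with probability at least $1-\delta$ (Corollary 3.6). This assumes bounded mean-independent roundoffs and $\lambda^2u^2\log_2(4mn)\le1/2$.
2. The factor $\sqrt{\log m}$ cannot be improved, even in actual floating point arithmetic, if $m\ge 64$ and $u\log_2m\le6$ (Theorem 4.2). Under stochastic rounding it is also needed on average over the inner products, for $m$ up to order $u^{-3/2}$ (Theorem 4.3).
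3. For random orders, we find the best bound on the expected sum of squared partial sums, including its leading constant (Theorems 3.5 and 4.1).
4. Under rounding to nearest, with $512\le m=n\le1/u$, every order can lose a factor of order $\sqrt m/\log m$, even when all products are exact (Theorem 4.4).

The closest work is [6] and [17]. Hallman and Ipsen bound the error of a given tree by its sum of squared partial sums, and bound that sum by the height times the squared 1-norm of the summands. Sao et al. study the same sum, including its version for matrix products. They minimize its expectation over independent random inputs. For centered inputs of equal variance, their optimum is about $\log_2n$ times the expected squared 2-norm. By fitting the tree to the actual data, we replace $\log n$ with $\log m$ for every input.

Two ingredients come from discrepancy theory: splitting with few fractional entries [1, 2], and recursive halving, as in [4, 16]. The related Steinitz lemma [5] bounds the largest partial sum of a sequential order by the largest summand. Here all partial sums must be bounded together, relative to the 2-norm of each row. The new step is a schedule that charges each summand on only $O(\log m)$ levels of the tree, whatever its size.

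**Overview.** We first reduce the roundoff error of a given order to a cost that involves only exact partial sums (Section 2). Then we construct a common order of low cost (Section 3), and derive the lower bounds (Section 4). We end with limitations and open questions (Section 5).

## 2. Roundoff error bound for a given order

We state the model (Section 2.1), and then bound the error in terms of the cost (Section 2.2).

### 2.1. Roundoff error model

Let $n\ge2$, $w\equiv x\circ y$ and $s\equiv x^Ty$. An *order* is a rooted tree $T$ with leaves $1,\dots,n$, in which each internal node $v$ has two children $v',v''$. Node $v$ has $n_v$ leaves below it, and $s_v$ is the sum of the corresponding $w_k$. We use two standard facts. There are $(2n-3)!!\le n^{n-1}$ orders, and each satisfies
$$\sum_{v\text{ internal}}n_v\ge n\log_2n, \tag{2.1}$$
since the left side is the sum of the leaf depths.

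The *cost* of $T$ is a sum over all $2n-1$ nodes,
$$Q_T(w)\equiv\sum_v s_v^2 .$$
The leaves and the root alone contribute $\nu(w)^2\equiv\|w\|_2^2+s^2$. Hence $Q_T(w)\ge\nu(w)^2$ for every order.

The computed values are
$$\hat s_v=t_v(1+\delta_v),\qquad t_v\equiv\begin{cases}w_k& \text{if } v\text{ is the leaf }k,\\ \hat s_{v'}+\hat s_{v''}& \text{if } v\text{ is internal,}\end{cases}$$
and $\hat s$ is the value at the root. Nodes are evaluated in a fixed sequence, children before parents. The roundoffs are bounded and *mean independent*,
$$|\delta_v|\le u,\qquad \mathbb E[\delta_v\mid\text{earlier roundoffs}]=0. \tag{2.2}$$
This is the property used in the martingale argument of [11, Section 4.3]. Nothing is assumed about dependence between different inner products.

### 2.2. Probabilistic forward error bound

Write $\|Z\|_{L^p}\equiv(\mathbb E|Z|^p)^{1/p}$.

**Lemma 2.1** (Rio [14, Proposition 2.1]). *If $p>2$, $Z,Z'\in L^p$ and $\mathbb E[Z'\mid Z]=0$, then*
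$$\|Z+Z'\|_{L^p}^2\le\|Z\|_{L^p}^2+(p-1)\|Z'\|_{L^p}^2 .$$

The next lemma is a variant of [6, Theorem 2.12] and uses the same martingale. We give a proof because our leaves are rounded too.

**Lemma 2.2.** *Let $T$ have height $h$, and let (2.2) hold. Then with probability at least $1-\delta$,*
$$|\hat s-s|\le\sqrt e\,\lambda u\,(1+\lambda^2u^2)^{h/2}\sqrt{Q_T(w)}.$$

*Proof.* Write $a\prec v$ if $a$ is a proper descendant of $v$. By induction,
$$t_v=s_v+\sum_{a\prec v}t_a\delta_a,\qquad \hat s-s=\sum_v t_v\delta_v. \tag{2.3}$$
In the sequence of evaluation, the terms $t_a\delta_a$ are martingale differences. Set $p\equiv1+\lambda^2>2$, $\rho\equiv\lambda^2u^2$ and $M_v\equiv\sum_{a\preceq v}\|t_a\|_{L^p}^2$.

A leaf has $M_v=s_v^2$. For an internal node, repeated use of Lemma 2.1 gives $\|t_v\|_{L^p}^2\le s_v^2+\rho(M_{v'}+M_{v''})$, so
$$M_v\le s_v^2+(1+\rho)(M_{v'}+M_{v''}).$$
Thus $M_{\rm root}\le(1+\rho)^hQ_T(w)$. Lemma 2.1 also gives $\|\hat s-s\|_{L^p}^2\le\rho M_{\rm root}$. By Markov's inequality, $|\hat s-s|$ exceeds $\sqrt e\,\|\hat s-s\|_{L^p}$ with probability at most $e^{-p/2}<\delta$. ∎

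The cost also bounds the error from below within the model. If the roundoffs are independent and equal to $\pm u$ with equal probability, then (2.3) gives
$$\mathbb E(\hat s-s)^2=u^2\sum_v\mathbb E\,t_v^2\ge u^2Q_T(w). \tag{2.4}$$

**Example 2.3.** For two common kinds of order, $Q_T/\nu^2$ grows with $n$ already for one inner product.

1. *Sequential accumulation.* If all $w_k=1$, then every permutation has $Q_T(w)\ge n^3/3$, while $\nu(w)^2\le2n^2$.
2. *Orders that ignore the data.* If the $w_k$ are independent random signs, then $\mathbb E\,Q_T(w)=\sum_vn_v\ge n\log_2n$, while $\mathbb E\,\nu(w)^2=2n$. This covers pairwise summation, with or without random shuffling; see [17].

## 3. A common order for $m$ inner products

We construct a random order (Section 3.1), bound its cost by the imbalance of its splits (Section 3.2), and estimate this imbalance (Section 3.3). The forward error bound follows (Section 3.4).

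Let $W\in\mathbb R^{m\times n}$ have rows $w^{(i)}\equiv x^{(i)}\circ y^{(i)}$ with sums $s^{(i)}$. We exclude the trivial case $W=0$ and set $r\equiv\operatorname{rank}W$, so $1\le r\le m$.

### 3.1. Construction

All rows can be halved exactly and simultaneously, if a few columns may be split fractionally. This is the classical argument from [1, 2].

**Lemma 3.1.** *For every nonempty $R\subseteq\{1,\dots,n\}$ there is $z\in[-1,1]^R$ such that at most $r+1$ entries have $|z_k|<1$, and*
$$\sum_{k\in R}z_k=0,\qquad\sum_{k\in R}z_kw^{(i)}_k=0,\quad 1\le i\le m .$$

*Proof.* The solutions in $[-1,1]^R$ form a polytope that contains $0$. The equations have rank at most $r+1$. Hence a vertex of the polytope has at most $r+1$ entries different from $\pm1$. ∎

If Lemma 3.1 is simply applied recursively, a large column may be fractional on all $\log_2n$ levels. We prevent this by withdrawing a column the first time it is fractional, and placing it in the tree a fixed number of levels lower.

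An *address* is a finite word $a$ in the letters $+,-$. It has length $|a|$ and children $a+$ and $a-$. Every index $k$ starts at the empty address $\varnothing$ and moves from parent to child until it stops. Fix an integer $\ell$ with $2^\ell\ge r+1$.

**Step 1 (deterministic moves).** Set $R_\varnothing\equiv\{1,\dots,n\}$. For each nonempty $R_a$, choose $z^a$ from Lemma 3.1 and set
$$R_{a\pm}\equiv\{k\in R_a: z^a_k=\pm1\},\qquad F_a\equiv\{k\in R_a:|z^a_k|<1\}.$$
The indices in $R_{a\pm}$ move to $a\pm$. All sets not defined in this way are empty. Since $\sum_kz_k^a=0$, we have $|R_{a\pm}|\le|R_a|/2$. Hence each index lies in exactly one $F_a$, and this address has $|a|\le\log_2n$.

**Step 2 (random moves).** All choices in this step use independent randomness.

- Each $k\in F_a$ moves to $a\pm$ with probability $(1\pm z_k^a)/2$.
- The indices of $F_a$ that arrive at $a+$ form one *group*, and those that arrive at $a-$ form another. Pad each group to $2^\ell$ members with dummies of value zero.
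- Halve each group $\ell$ times. In a *halving*, the members of the group at an address are divided uniformly at random into two equal parts, and one part moves to each child. Different groups are halved separately.
- After $\ell$ halvings, the members of a group are at distinct addresses, where they stop. Discard the dummies.

An index of $F_a$ stops at an address of length $|a|+\ell+1$. The stopping address therefore determines the group, and at most one index stops at any address. We call an address *occupied* if an index stops there.

**Step 3 (the order).** Let $K_a$ be the set of indices that pass through $a$ or stop at $a$. To form the sum over $K_a$, add the sums over $K_{a+}$ and $K_{a-}$, and then add the product whose index stops at $a$. Absent operands are omitted.

For $a=\varnothing$ this defines an order $T$. Each level of addresses adds at most two to the height, so
$$h\le2(\log_2n+\ell+1). \tag{3.1}$$

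### 3.2. A deterministic bound for the cost

Fix a row $w$ of $W$, with sum $s$. For each address define
$$S_a\equiv\sum_{k\in K_a}w_k,\qquad B_a\equiv S_{a+}+S_{a-},\qquad D_a\equiv S_{a+}-S_{a-},$$
and set
$$Y\equiv\sum_aB_a^2,\qquad Y_*\equiv\sum_{a\text{ occupied}}B_a^2,\qquad D\equiv\sum_aD_a^2 .$$
We call $D$ the *imbalance*.

**Lemma 3.2.** *Every outcome of the construction satisfies*
$$Q_T(w)\le19\|w\|_2^2+7s^2+\tfrac72D, \tag{3.2}$$
*as well as*
$$Q_T(w)\le3\|w\|_2^2+Y+2Y_*,\qquad Y\le2s^2+D+2Y_*. \tag{3.3}$$

*Proof.* The difference $A_a\equiv S_a-B_a$ equals $w_k$ if $k$ stops at $a$, and equals zero if $a$ is unoccupied. Thus $\sum_aA_a^2=\|w\|_2^2$. Step 3 creates at most one addition with value $B_a$ per address, and at most one more with value $S_a$ per occupied address. Therefore
$$Q_T(w)\le\|w\|_2^2+Y+\sum_{a\text{ occupied}}S_a^2. \tag{3.4}$$
Let $X\equiv\sum_aS_a^2$. Summing $2(S_{a+}^2+S_{a-}^2)=B_a^2+D_a^2$ over all addresses, and using $S_\varnothing=s$, gives
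$$2X=2s^2+Y+D. \tag{3.5}$$

From $B_a^2\le\frac43S_a^2+4A_a^2$ follows $Y\le\frac43X+4\|w\|_2^2$. With (3.5) this yields
$$X\le6\|w\|_2^2+3s^2+\tfrac32D,\qquad Y\le12\|w\|_2^2+4s^2+2D.$$
The last sum in (3.4) is at most $X$, which proves (3.2).

For the first bound in (3.3), insert $S_a^2\le2B_a^2+2A_a^2$ into (3.4). For the second, note that $S_a=B_a$ at unoccupied addresses. Hence $X\ge Y-Y_*$, which we insert into (3.5). ∎

### 3.3. Probabilistic bounds for the cost

Only the random moves create imbalance, and each index makes exactly $\ell+1$ of them.

**Lemma 3.3.** *Every nonzero row $w$ of $W$ satisfies*
$$\mathbb E\,D\le(\ell+3)\|w\|_2^2,\qquad \mathbb E\exp\!\Big(\frac{D}{8\|w\|_2^2}\Big)\le2^{(\ell+1)/2}.$$

*Proof.* Let $\sigma_{ka}=\pm1$ be the direction in which $k$ leaves $a$, and let $P_a$ be the set of indices that take part in a halving at $a$. The indices leaving $a$ are those in the disjoint sets $R_a$ and $P_a$. Subtracting $\sum_{k\in R_a}z_k^aw_k=0$ from $D_a$ gives
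$$D_a=\sum_{k\in F_a}(\sigma_{ka}-z_k^a)\,w_k+\sum_{k\in P_a}\sigma_{ka}w_k. \tag{3.6}$$
Reveal the choices one address at a time, in order of increasing length. Only finitely many addresses are involved. Let $\mathbb E_a$ denote expectation given the choices at all earlier addresses. These choices determine the members of each group at $a$. Under $\mathbb E_a$, the terms of the first sum in (3.6) and the contributions of the different halvings are independent, with mean zero.

*First bound.* The term of $k\in F_a$ has variance at most $w_k^2$. In a halving of $q$ members, two distinct signs have correlation $-1/(q-1)$. Its contribution therefore has variance
$$\frac q{q-1}\sum w_k^2-\frac1{q-1}\Big(\sum w_k\Big)^2\le\frac q{q-1}\sum w_k^2 ,$$
with sums over the members. Each index takes part in one halving of each size $q=2,4,\dots,2^\ell$. So the coefficient of $w_k^2$ in the resulting bound for $\sum_a\mathbb E_aD_a^2$ is
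$$1+\sum_{j=1}^\ell\frac{2^j}{2^j-1}\le\ell+3 .$$

*Second bound.* Scale the row so that $\|w\|_2=1$, and set $V_a\equiv\sum_{k\in F_a\cup P_a}w_k^2$. Then $V_a$ is determined by the earlier choices, $V_a\le1$, and $\sum_aV_a=\ell+1$.

A halving can be generated by pairing the members uniformly at random and separating each pair with a fair coin. Given the pairings, a pair $\{k,j\}$ contributes $\pm(w_k-w_j)$ to (3.6). Hoeffding's lemma [10] states that $\mathbb Ee^{\xi Z}\le e^{\xi^2c^2/8}$ for a zero-mean variable $Z$ with values in an interval of length $c$. Together with $(w_k-w_j)^2\le2(w_k^2+w_j^2)$, it gives
$$\mathbb E_a e^{\xi D_a}\le e^{\xi^2V_a},\qquad\xi\in\mathbb R.$$
Take $\xi=g/2$, where $g$ is an independent standard normal variable, and average over $g$:
$$\mathbb E_ae^{D_a^2/8}\le(1-V_a/2)^{-1/2}\le2^{V_a/2}.$$
The last step is $(1-\zeta)^{-1/2}\le2^\zeta$ for $0\le \zeta\le1/2$, which follows from the convexity of $-\ln(1-\zeta)$. Successive conditioning now shows
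$$\mathbb E\prod_a\big(e^{D_a^2/8}\,2^{-V_a/2}\big)\le1.$$
Since $\sum_aV_a=\ell+1$, this is the claim. ∎

The exponential moment produces one order that serves all rows.

**Theorem 3.4.** *For every $W\in\mathbb R^{m\times n}$ there is an order $T$ of height at most $2\log_2(4mn)$ such that*
$$Q_T(w^{(i)})\le30\log_2(4m)\,\|w^{(i)}\|_2^2+7\,|s^{(i)}|^2,\qquad1\le i\le m.$$

*Proof.* Set $L\equiv\log_2(4m)$ and $\ell\equiv\lfloor\log_2m\rfloor+1$. Then $2^\ell\ge m+1\ge r+1$ and $\ell+1\le L$, so (3.1) gives the height. Zero rows have zero cost. For a nonzero row $w$, Lemma 3.3 and Markov's inequality show that
$$D\le8\ln\!\big(2m\cdot2^{L/2}\big)\,\|w\|_2^2=8\ln2\,\big(\tfrac32L-1\big)\|w\|_2^2$$
fails with probability at most $1/(2m)$. With probability at least $1/2$ it holds for all rows. Insert it into (3.2), and use $19<28\ln2<20$. ∎

If the order may remain random, the rank replaces $m$ and the leading constant drops to one.

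**Theorem 3.5.** *Let $W$ have rank $r\ge1$, and set $\Lambda\equiv\log_2(r+1)$. There is a random order $T$ with*
$$\mathbb E\,Q_T(w^{(i)})\le(\Lambda+\log_2\Lambda+16)\,\|w^{(i)}\|_2^2+4\,|s^{(i)}|^2,\qquad1\le i\le m.$$

*Proof.* Set $\ell\equiv\lceil\Lambda+\log_2\Lambda+3\rceil$ and $\theta\equiv(r+1)2^{-\ell}\le1/(8\Lambda)$, and fix a row $w$.

An address $a$ can be occupied only by an index of $F_c$, where $c$ is the prefix of $a$ with $|c|=|a|-\ell-1$. Each such index stops at $a$ with probability at most $2^{-\ell}$. So $a$ is occupied with probability at most $\theta$. No index of $F_c$ reaches a child of $a$, so $B_a$ depends only on the moves of the other indices. These are independent of the moves of the indices in $F_c$. Therefore $\mathbb EY_*\le\theta\,\mathbb EY$.

Now (3.3) and Lemma 3.3 give
$$\mathbb E\,Q_T(w)\le3\|w\|_2^2+\frac{1+2\theta}{1-2\theta}\,\big(2s^2+(\ell+3)\|w\|_2^2\big).$$
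The fraction is at most $1+2/(3\Lambda)\le5/3$, and $\ell+3\le\Lambda+\log_2\Lambda+7\le8\Lambda$. Thus the coefficient of $s^2$ is at most $10/3$, and that of $\|w\|_2^2$ is at most $\Lambda+\log_2\Lambda+7+\frac{16}3+3$. ∎

### 3.4. Forward error bound

**Corollary 3.6.** *Compute $m$ inner products in the order of Theorem 3.4. Let the roundoffs satisfy (2.2), and let $\lambda^2u^2\log_2(4mn)\le1/2$.*

*Then each of these inner products $x^Ty$ satisfies, with probability at least $1-\delta$,*
$$|\hat s-x^Ty|\le e\,\lambda u\,\sqrt{30\log_2(4m)\,\|x\circ y\|_2^2+7|x^Ty|^2}\;\le\;15\,\lambda\sqrt{\log_2(4m)}\;u\,\nu(x\circ y).$$

*Proof.* Apply Lemma 2.2, where $(1+\lambda^2u^2)^{h/2}\le\exp(\lambda^2u^2\log_2(4mn))\le\sqrt e$. ∎

**Remark 3.7** (Comparison). Suppose that all $|x_ky_k|=1$ and $|x^Ty|\le\sqrt n$. Up to constants and higher-order terms, the bounds are the following multiples of $\lambda u$.

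| Bound | Size |
|---|---|
| Sequential accumulation [11, Section 4.4] | $n^{3/2}$ |
| Pairwise summation, in terms of the inputs [6, Corollary 2.14] | $n\sqrt{\log n}$ |
| Corollary 3.6 | $\sqrt{n\log(4m)}$ |
| Perturbation bound [11, Section 2.2] | $\sqrt n$ |

The restriction on $n$ in Corollary 3.6 is mild. For $u=2^{-10}$ and $\delta=10^{-16}$ it admits $mn\le2^{6000}$.

## 4. Lower bounds

We show that the leading constant in Theorem 3.5 is optimal (Section 4.1). The other lower bounds concern actual floating point arithmetic, with faithful rounding (Section 4.2), stochastic rounding (Section 4.3), and rounding to nearest (Section 4.4).

The arithmetic is binary, with $d$ digits and no overflow or underflow. We set $u\equiv2^{1-d}$, so that the floating point numbers in $[2^j,2^{j+1}]$ have spacing $2^ju$. A *faithful* rounding returns the exact result if it is representable, and one of its two neighbors otherwise. *Stochastic rounding* chooses between the neighbors with fresh randomness so as to preserve the mean. It satisfies (2.2) with this $u$ [3].

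In Sections 4.2–4.4, the vectors $x^{(i)}$ are the rows of a floating point matrix $W$, and every $y^{(i)}$ is the vector of ones. All products are then exact. Appending zero columns extends these examples to larger $n$.

### 4.1. Lower bound for the cost

Orthogonal columns leave no cancellation to exploit. The cost then reduces to the path length of the tree, as it does for centered random inputs in [17].

**Theorem 4.1.** *Let $m\ge2$, and let $W\in\mathbb R^{m\times m}$ be orthogonal. If a random order satisfies*
$$\mathbb E\,Q_T(w^{(i)})\le\alpha\|w^{(i)}\|_2^2+\beta|s^{(i)}|^2,\qquad 1\le i\le m,$$
*then $\alpha+\beta\ge\log_2m+1$.*

*Proof.* A sum of $n_v$ orthonormal columns has squared norm $n_v$. By (2.1), every order has $\sum_iQ_T(w^{(i)})=\sum_vn_v\ge m(\log_2m+1)$. Also $\sum_i\|w^{(i)}\|_2^2=\sum_i|s^{(i)}|^2=m$. ∎

For $\beta=4$, the smallest $\alpha$ that works for all matrices with $m$ rows thus lies between $\log_2m-3$ and $\log_2m+\log_2\log_2m+O(1)$. By (2.4), the lower bound carries over to the mean square error in the model.

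### 4.2. Lower bound for faithful rounding

In actual arithmetic many additions are exact, and for a single sum this can be exploited systematically [13]. For a common order, it does not remove the factor $\sqrt{\log m}$.

**Theorem 4.2.** *Let $m\ge64$ and $u\log_2m\le6$. There is a floating point matrix $W$ with $m$ rows and the following property. For every order there is a row $w$ such that, under every faithful rounding,*
$$|\hat s-s|\ge\tfrac1{11}\sqrt{\log_2m}\;u\,\nu(w)>0.$$

*Proof.* Let $b$ be the largest power of two with $64^b\le m$. Then $b\ge1$, $b>\frac1{12}\log_2m$ and $bu\le1$. Set $n\equiv3b$ and $\tau\equiv bu/2$. Let the rows of $W$ be all $64^b$ vectors in $\{0,1,-1,\tau\}^n$, with repetitions to make up $m$ rows.

Given an order, let $v$ be a minimal node with $n_v>b$. Then $n_v\le2b$, so at least $b$ leaves are not below $v$. Choose a row with $b$ entries $1$ and one entry $\tau$ below $v$, with $b$ entries $-1$ not below $v$, and with zeros otherwise. Its sum is $s=\tau$.

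The integers $0,\dots,b$ are representable, and faithful rounding never crosses a representable number. By induction, $\hat s_v\ge b$, so $\hat s_v$ is a multiple of $bu$. The entries not below $v$ are multiples of $bu$ as well. Rounding preserves this property: a multiple of $bu$ is either representable, or lies where the spacing is a multiple of $bu$.

Hence $\hat s$ is a multiple of $bu$, and $|\hat s-s|\ge bu/2$. Finally, $\nu(w)^2=2b+2\tau^2\le\frac52b$, so
$$\frac{|\hat s-s|}{u\,\nu(w)}\ge\sqrt{b/10}>\sqrt{(\log_2m)/120}.\qquad∎$$

Under stochastic rounding this error occurs with probability one. So, for every fixed $\delta$, the dependence on $m$ in Corollary 3.6 is optimal up to a constant.

### 4.3. Normwise lower bound for stochastic rounding

Theorem 4.2 exhibits one bad row, which depends on the order. The next bound holds for the sum over all rows. By averaging, it also applies to random orders drawn independently of the roundings.

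**Theorem 4.3.** *Let $n\ge8$, $6n^2u\le1$ and $m\ge200n^3$. There is an $m\times n$ floating point matrix such that, under stochastic rounding, every order has*
$$\sum_{i=1}^m\mathbb E\,|\hat s^{(i)}-s^{(i)}|^2\ge\frac{\log_2n}{768}\,u^2\sum_{i=1}^m\nu(w^{(i)})^2 .$$
*For $m=200n^3$ we have $\log_2n\ge\frac16\log_2m$.*

*Proof.* We treat a fixed order $T$ and one random row, and then draw the matrix.

*1. The random row.* Set $G\equiv2^{\lfloor\log_2(3n)\rfloor}u$, so that $G\le3nu\le1/(2n)$. Let $w_k\equiv3\xi_k+\eta_k$, where $\xi_k$ is a fair sign, $\eta_k$ is uniform on $\{0,2u,\dots,G-2u\}$, and all these variables are independent. The $w_k$ are representable. Let $I_v$ be the sum of the $3\xi_k$ below $v$, and set
$$H_v\equiv2^{\lfloor\log_2|I_v|\rfloor}u\ \text{ if }I_v\ne0,\qquad H_v\equiv2u\ \text{ if }I_v=0.$$
Then $2u\le H_v\le G$ and $H_v\ge|I_v|u/2$.

We claim that the computation can be written as
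$$\hat s_v=H_v\lfloor t_v/H_v+U_v\rfloor, \tag{4.1}$$
with independent $U_v$ uniform on $[0,1)$. Suppose that this holds at all proper descendants of $v$. Then $t_v$ is a multiple of $2u$. Each $\eta_k$ and each addition error is smaller than $G$ in magnitude, so $|t_v-I_v|<2nG\le1$.

If $I_v=0$, then $t_v$ is representable and (4.1) leaves it unchanged. Otherwise $|I_v|$ is a positive multiple of three, and has distance at least one from every power of two. The spacing at $t_v$ is then $H_v$, and (4.1) is stochastic rounding. This proves the claim.

Let $f_v$ be the fractional part of $t_v/H_v$. The local errors are martingale differences, so
$$\mathbb E(\hat s-s)^2=\sum_v\mathbb E\big[H_v^2f_v(1-f_v)\big]. \tag{4.2}$$

*2. Paths.* Link each internal node to a child with the smaller number of leaves, breaking ties arbitrarily. This partitions the nodes into $n$ paths, each ending in a leaf. The top nodes of the paths are the root and the unlinked children. By (2.1),
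$$\sum_{\text{paths}}n_{\rm top}\ge n+\tfrac12n\log_2n .$$

Condition on the signs, which fixes all $H_v$. Take the path ending in leaf $k$, and let $v$ be its lowest node at which $H_v$ is maximal. Suppose that $H_v>2u$.

Replace $\eta_k$ by $(\eta_k+H_v/2)\bmod G$, and keep all other variables fixed. This preserves the distribution, and changes $w_k$ by an odd multiple of $H_v/2$. All spacings below $v$ on the path divide $H_v/2$. By (4.1), $t_v$ changes by the same amount as $w_k$. Hence $f_v$ and $(f_v+\frac12)\bmod1$ have the same distribution. Since
$$f(1-f)+(\tfrac12+f)(\tfrac12-f)\ge\tfrac14,\qquad0\le f\le\tfrac12,$$
node $v$ contributes at least $H_v^2/8$ to (4.2), given the signs.

Whether or not $H_v>2u$, the path therefore contributes at least $(H_{\rm top}^2-4u^2)/8$. Averaging over the signs, with $\mathbb EH_{\rm top}^2\ge\frac94n_{\rm top}u^2$, gives for $n\ge8$
$$\mathbb E(\hat s-s)^2\ge\frac{u^2n}{64}(9\log_2n-14)\ge\frac{u^2n\log_2n}{16}.$$

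*3. The matrix.* Draw $m$ independent rows, and let $Z_T$ be the sum of their mean square errors, given the rows. The summands of $Z_T$ are independent and lie in $[0,M]$, where $M\equiv\frac94n^3u^2\ge nG^2/4$. The Chernoff bound gives
$$\Pr\big[Z_T\le\tfrac12\mathbb EZ_T\big]\le\exp\Big(-\frac{\mathbb EZ_T}{8M}\Big)\le\exp\Big(-\frac{m\log_2n}{288n^2}\Big)\le n^{-n}.$$
So, except with probability $1/n\le1/8$, all orders have $Z_T\ge\frac1{32}mu^2n\log_2n$.

Each row has $\mathbb E\,\nu(w)^2\le19n$. By Markov's inequality, $\sum_i\nu(w^{(i)})^2\le24mn$ except with probability at most $19/24$. Since $1/8+19/24<1$, some matrix has both properties. ∎

### 4.4. Lower bound for rounding to nearest

Mean independence is essential in Corollary 3.6. Under rounding to nearest, the freedom to choose the order does not compensate for its absence.

**Theorem 4.4.** *Let $512\le n\le1/u$. There is an $n\times n$ floating point matrix with entries in $[-1,1]$ such that, under rounding to nearest, every order has a row $w$ with*
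$$|\hat s-s|\ge\frac{nu}{192\log_2n}\ge\frac{\sqrt n}{384\log_2n}\;u\,\nu(w).$$

*Proof.* Let $J$ be the power of two with $3\log_2n\le J<6\log_2n$, so that $J\le n/8$. Set $\tau\equiv u/(4J)$. Fix an order and a row in $\{-1,\tau,1\}^n$.

*1. Loss of the small entries.* Let $I_v$ be the sum of the entries $\pm1$ below $v$. At a leaf, set $c_v\equiv1$ if the entry is $\tau$, and $c_v\equiv0$ otherwise. At an internal node, set
$$c_v\equiv\begin{cases}c_{v'}+c_{v''}&\text{if }I_{v'}=I_{v''}=0,\\0&\text{otherwise.}\end{cases}$$
Note that $c_v>0$ implies $I_v=0$. Call the row *lossy* for this order if all $c_v<J$.

A lossy row has $\hat s_v=I_v+c_v\tau$ at every node, by induction. The addition at $v$ is exact if $I_{v'}$ and $I_{v''}$ are both zero or both nonzero. In the remaining case, a number in $[0,u/4)$ is added to a nonzero integer, and the result rounds to that integer. Thus a lossy row with at least $n/4$ entries $\tau$ has
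$$s-\hat s\ge\Big(\frac n4-J\Big)\tau\ge\frac{nu}{32J}\ge\frac{nu}{192\log_2n}. \tag{4.3}$$

*2. Random rows are lossy.* Let the entries be independent and uniform on $\{-1,\tau,1\}$. Set $p_v\equiv\Pr[I_v=0]$ and $g_v\equiv\mathbb E\,2^{c_v}-1$. Conditioning on all but one leaf below $v$ shows $p_v\le1/3$. A leaf has $g_v=1/3$. At an internal node, the two subtrees are independent, so
$$g_v=(g_{v'}+p_{v'})(g_{v''}+p_{v''})-p_{v'}p_{v''}=g_{v'}g_{v''}+g_{v'}p_{v''}+p_{v'}g_{v''}.$$
By induction, $g_v\le1/3$. Markov's inequality gives $\Pr[c_v\ge J]\le\frac43n^{-3}$. Hence the row fails to be lossy with probability at most $\frac83n^{-2}$.

*3. The matrix.* Let $\mathcal E$ be the event that at least $n/4$ entries equal $\tau$ and $|I_{\rm root}|\le\sqrt{2n}$. Chebyshev's inequality gives $\Pr[\mathcal E]\ge1-32/n-1/3\ge1/2$. Conditioned on $\mathcal E$, a row fails to be lossy with probability less than $1/n$.

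Draw $n$ independent rows from this conditional distribution. For a fixed order, the probability that no row is lossy is less than $n^{-n}$. There are at most $n^{n-1}$ orders, so some such matrix has a lossy row for every order. That row satisfies (4.3), and $\nu(w)^2\le n+(\sqrt{2n}+1)^2\le4n$. ∎

**Remark 4.5** (Comparison). On the matrix of Theorem 4.4, rounding to nearest gives an error of order at least $nu/\log n$ in some row, whatever the order. The classical bound for pairwise summation [7] is $O(nu\log n)$ here, so no order improves on it by more than a factor $O(\log^2n)$. With stochastic rounding and fixed $\delta$, Corollary 3.6 gives $O(u\sqrt{n\log n})$ for each row of the same matrix.

## 5. Conclusions, and future work

For mean-independent roundoffs with $u^2\log(mn)$ small, reordering removes the dependence on $n$ from the gap between the roundoff and perturbation bounds of [11], once the rounding of the result is included. What remains is a factor $\sqrt{\log m}$ for sharing the order among $m$ inner products. This factor is necessary in floating point arithmetic as well as in the model.

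**Issues.** Our order is found from the exact products by exact linear algebra, which costs more than the inner products themselves. The results describe the limits of reordering and do not provide a fast algorithm. The constants have not been optimized.

The lower bounds apply to orders, which use $n-1$ additions. They do not apply to compensated summation, whose first-order error is already of size $u\nu$ in the model [6, Corollary 4.2], at about four times as many additions.

Three questions remain open. Is the term $\log_2\Lambda$ in Theorem 3.5 needed? Can an order as in Theorem 3.4 be found with $O(mn)$ operations in working precision? For rounding to nearest with exact products, can the loss be much larger than $\sqrt m$ when $n\gg m$?
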